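# Jaccard Is Binomial: Convex Calibration at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex calibration dimension of instance-wise Jaccard loss on $s$ labels is known to lie between $2^{s-1}$ and $2^s-1$. We determine it to leading order under every bound on the size of the true label set. If $L_k$ is the Jaccard loss with outcomes of size at most $k$, then

$$\sum_{j=0}^{k}\binom{s-1}{j}\;\le\;\mathrm{CCdim}(L_k)\;\le\;\sum_{j=0}^{k}\binom{s-1}{j}+100s^6 .$$

The dimension is $1+O(1/s)$ times the binomial sum, uniformly in $k$. For unrestricted outcomes it is exactly $2^{s-1}$. The lower bound uses two harmonic-number identities, which make all reports containing one label tie under a law on small sets. The upper bound goes below the rank of the loss matrix. An uncrossing inequality shows that the nonempty Bayes reports share a label, apart from degenerate cases. We construct one convex objective that finds such a label with polynomially many coordinates and estimates only the scores of reports containing it. This construction applies to an arbitrary family of outcomes.

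## 1 Introduction

The Jaccard score of a reported set $B$ against an outcome $A$ is $|A\cap B|/|A\cup B|$. Its convex calibration dimension is the number of real outputs that a convex surrogate needs in order to recover an optimal report under every outcome law (Ramaswamy and Agarwal, 2016). For $s$ labels, Dewasurendra (2026) and Zhang (2026b) proved

$$2^{s-1}\le \mathrm{CCdim}(L^{\mathrm{Jac}})\le 2^s-1. \tag{1}$$

Two questions remain. One is the factor of two, which Zhang (2026b) lists as open. The other is the role of large outcomes. The law behind (1) puts mass on sets of every size, whereas multi-label instances often carry few of the available labels. Dewasurendra (2026) notes that (1) leaves room for smaller surrogates on restricted families of laws.

We treat both questions together. Let $L_k$ be the Jaccard loss with outcomes of size at most $k$ and arbitrary reports, so that $L_s=L^{\mathrm{Jac}}$. Put

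$$d_{s,k}=\sum_{j=0}^k\binom{s-1}{j},\qquad N_{s,k}=\sum_{j=0}^k\binom{s}{j}.$$

Here $N_{s,k}$ counts all outcomes, and $d_{s,k}$ counts those that omit one fixed label. We prove

$$d_{s,k}\le \mathrm{CCdim}(L_k)\le \min\{d_{s,k}+100s^6,\;N_{s,k}-1,\;2^{s-1}\}. \tag{2}$$

The two sides have ratio $1+O(1/s)$ for every $k$, and they coincide at $k=s$. For fixed $k$, the dimension is asymptotic to $s^k/k!$. For $k=\lfloor\alpha s\rfloor$ with $0<\alpha<1/2$, it is exponential in $s$, and (2) locates it within an additive polynomial. In that range only the first upper bound has the correct leading term.

Both sides of (2) come from *stars*, the families of reports containing a given label. We show that the score columns of a star have rank exactly $d_{s,k}$. A truncated form of the factorial law of Dewasurendra (2026) and Zhang (2026b) makes a whole star Bayes optimal. This gives the lower bound.

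Most of the work is in the upper bound. The Jaccard matrix is positive definite (Bouchard et al., 2013), so the columns of $L_k$ have affine dimension at least $N_{s,k}-1$. Low-rank factorization therefore saves nothing. We prove instead that, in nondegenerate cases, one star contains all nonempty Bayes reports. The star depends on the unknown law. Our surrogate selects it and estimates its scores within a single jointly convex objective, and it stays exactly calibrated at the laws where the selection changes.

## 2 Setting and Calibration Dimension

Let $s\ge2$ and $\mathcal Y=2^{[s]}$. Set $J(\varnothing,\varnothing)=1$, and $J(A,B)=|A\cap B|/|A\cup B|$ for all other pairs. For a nonempty outcome family $\mathcal F\subseteq\mathcal Y$, let $L_{\mathcal F}$ be the matrix $1-J$ with rows $\mathcal F$ and columns $\mathcal Y$. The matrix $L_k$ corresponds to $\mathcal F_k=\{A:|A|\le k\}$.

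We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. For a law $p$ on $\mathcal F$ and any function $F$ of an outcome and a second argument, write $F(p,\cdot)=\sum_Ap_AF(A,\cdot)$. The Bayes set is $\mathrm{opt}(p)=\arg\max_BJ(p,B)$. Let $J_B\in\mathbb R^{\mathcal F}$ be the score column of $B$, and define the star spaces

$$V_v=\operatorname{span}\{J_B:v\in B\}\subseteq\mathbb R^{\mathcal F},\qquad v\in[s].$$

A convex surrogate of dimension $d$ has a convex domain $\mathcal C\subseteq\mathbb R^d$, convex losses $\psi_A:\mathcal C\to\mathbb R_+$ for $A\in\mathcal F$, and a link $\mathrm{pred}:\mathcal C\to\mathcal Y$. Calibration means that every law $p$ on $\mathcal F$ satisfies

$$\inf_{u:\,\mathrm{pred}(u)\notin\mathrm{opt}(p)}p^\top\psi(u)>\inf_{u\in\mathcal C}p^\top\psi(u).$$

The least dimension of a calibrated surrogate is $\mathrm{CCdim}(L_{\mathcal F})$.

Let $Q_B=\{p:B\in\mathrm{opt}(p)\}$. For $p\in Q_B$, let $\mu_{Q_B}(p)$ be the dimension of the space of directions $q$ such that $p\pm\epsilon q\in Q_B$ for small $\epsilon>0$. Ramaswamy and Agarwal (2016, Theorem 16 and Lemma 11) proved

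$$\|p\|_0-\mu_{Q_B}(p)-1\;\le\;\mathrm{CCdim}(L_{\mathcal F})\;\le\;|\mathcal F|-1. \tag{3}$$

We will verify calibration through the condition that Khurana et al. (2025) call strong indirect elicitation. We need the following version for compact domains.

**Lemma 1 (Shared minimizers).** *Let $\mathcal C$ be compact and $\psi$ continuous. Suppose that $\mathrm{opt}(p)=\mathrm{opt}(p')$ whenever $p^\top\psi$ and $p'^\top\psi$ have a common minimizer. Then some link makes $\psi$ calibrated.*

*Proof.* The regret $r(u,p)=p^\top\psi(u)-\min_{\mathcal C}p^\top\psi$ is jointly continuous. For each $u$, choose a law $p_u$ minimizing $r(u,\cdot)$, and choose $\mathrm{pred}(u)\in\mathrm{opt}(p_u)$.

If calibration fails at $p$, there are points $u_n$ with $r(u_n,p)\to0$, all linked to one report $B\notin\mathrm{opt}(p)$. Pass to a subsequence with $u_n\to u$ and $p_{u_n}\to p'$. Since $r(u_n,p_{u_n})\le r(u_n,p)$, we get $r(u,p')=r(u,p)=0$. The set $Q_B$ is closed, so $B\in\mathrm{opt}(p')=\mathrm{opt}(p)$, a contradiction. □

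## 3 Linear Algebra of a Star

Fix $v$ and let $U=[s]-v$. For $S\subseteq U$, define three functions of $T\subseteq U$:

$$P_S(T)=\frac{|S\cap T|}{1+|S\cup T|},\qquad M_S(T)=\frac1{1+|S\cup T|},\qquad h_S(T)=\sum_{j=1}^{|S\cup T|}\frac1j .$$

The rows of $J$ on the star of $v$ are

$$J(S,T+v)=P_S(T),\qquad J(S+v,T+v)=P_S(T)+M_S(T). \tag{4}$$

**Lemma 2 (Harmonic basis).** *For every $S\subseteq U$,*

$$sM_S=1+\sum_{i\in U\setminus S}(h_{S+i}-h_S), \tag{5}$$

$$P_S=\sum_{i\in S}(M_{S-i}-h_S+h_{S-i}). \tag{6}$$

*Each of the families $\{M_\varnothing\}\cup\{P_S:S\ne\varnothing\}$ and $\{1\}\cup\{h_S-h_\varnothing:S\ne\varnothing\}$ is a basis of the functions on $2^U$.*

*Proof.* Put $u=|S\cup T|$. The sum in (5) has $s-1-u$ nonzero terms, each equal to $1/(u+1)$. In (6), a term equals $1/(u+1)$ if $i\in T$, and $1/u-1/u=0$ otherwise. This proves both identities.

Suppose that $aM_\varnothing+\sum_{S\ne\varnothing}x_SP_S=0$. Evaluation at $T=\varnothing$ gives $a=0$. Hence

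$$0=\sum_{S,T\neq\varnothing}x_Sx_TP_S(T)=\sum_{i\in U}\int_0^1\sum_{S,T\ni i}x_Sx_T\,\tau^{|S\cup T|}\,d\tau .$$

For $0<\tau<1$, the matrix $(\tau^{|S\cup T|})$ is a tensor power of the positive definite matrix $\left(\begin{smallmatrix}1&\tau\\ \tau&\tau\end{smallmatrix}\right)$. Thus $x=0$, and the first family is a basis. By (5) and (6), it lies in the span of the second family, which has the same size. □

**Proposition 3 (Star rank).** *If $\mathcal F=\mathcal F_k$ and $1\le k\le s$, then $\dim V_v=d_{s,k}$.*

*Proof.* By (4), the rows are $P_S$ for $|S|\le k$ and $P_S+M_S$ for $|S|\le k-1$. They include the $d_{s,k}$ independent functions $M_\varnothing$ and $P_S$, $1\le|S|\le k$. By (5) and (6), all rows lie in the span of the $d_{s,k}$ functions $1$ and $h_S-h_\varnothing$, $1\le|S|\le k$. □

Say that $B$ *splits* $A$ if $A$ meets both $B$ and $B^c$. The upper bound will use the fact that the rows left unsplit by a proper nonempty set are almost independent.

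**Lemma 4 (Unsplit outcomes).** *Let $\varnothing\ne B\ne[s]$, and let $\mathcal U\subseteq\mathcal F$ consist of outcomes not split by $B$. For every $v$, the restriction of $V_v$ to $\mathcal U$ has codimension at most two in $\mathbb R^{\mathcal U}$.*

*Proof.* We bound the dimension of the space of vectors $q$, supported on unsplit sets, such that $\sum_Aq_AJ(A,T+v)=0$ for all $T\subseteq U$. Replacing $B$ by $B^c$ if necessary, assume $v\in B$. If $B=\{v\}$, the nonempty unsplit rows form the first basis in Lemma 2, and only $q_\varnothing$ is free. So assume that both parts $B-v$ and $B^c$ of $U$ are nonempty.

For $S\subseteq U$, put

$$x_S=q_S+q_{S+v},\qquad y_S=q_{S+v},\qquad s\,\omega_S=y_S+\sum_{i\in U\setminus S}x_{S+i}. \tag{7}$$

The relation reads $\sum_S(x_SP_S+y_SM_S)=0$. Substituting (6) and then (5) turns it into

$$\sum_S\omega_S+\sum_S\sum_{i\in U\setminus S}(\omega_S-x_{S+i})(h_{S+i}-h_S)=0 .$$

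Compare coefficients in the second basis of Lemma 2, and simplify with (7). This gives $\sum_S\omega_S=0$ and

$$\sum_{i\in S}\omega_{S-i}+(|S|+1)\omega_S=|S|x_S+y_S\qquad(S\ne\varnothing). \tag{8}$$

If $S$ meets both parts of $U$, then $x_S=y_S=\omega_S=0$. Take a nonempty $R$ inside one part and an element $j$ of the other, and apply (8) to $S=R+j$. For $|R|\ge2$ this gives $\omega_R=0$. For $R=\{i\}$ it gives $\omega_{\{i\}}=-\omega_{\{j\}}$. Together with $\sum_S\omega_S=0$, these equations leave at most one free parameter in $\omega$.

Finally, suppose $\omega=0$. Downward induction on $|S|$ in (7) and (8) gives $y_S=0$ for all $S$ and $x_S=0$ for all nonempty $S$. Only $q_\varnothing$ remains free, so the relation space has dimension at most two. □

## 4 A Truncated Factorial Bayes Face

**Lemma 5 (Ties on small outcomes).** *For $1\le k\le s$, there is a law with full support on $\mathcal F_k$ under which $\varnothing$ and all reports containing $v$ are Bayes optimal.*

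*Proof.* For $S\subseteq U$, assign weights

$$w(S+v)=\frac{k-|S|}{|S|!}\quad(0\le|S|<k),\qquad w(S)=\frac1{|S|!}\quad(1\le|S|\le k).$$

Let $\bar P_m$ and $\bar M_m$ be the sums of $P_S$ and $M_S$ over $|S|=m$. Summing (6) and using (5) gives, for $1\le m\le s$,

$$\bar P_m=\sum_{|R|=m-1}\big((s-m)M_R-(sM_R-1)\big)=\binom{s-1}{m-1}-m\bar M_{m-1}.$$

By (4), the weighted score of $T+v$ is therefore

$$\sum_{m=1}^k\frac{k-m+1}{m!}\big(\bar P_m+m\bar M_{m-1}\big)(T)=\sum_{m=1}^k\frac{k-m+1}{m!}\binom{s-1}{m-1}=:c,$$

which is independent of $T$.

Now let $B\subseteq U$ be nonempty. Choose $i\in B$ and put $B'=B-i+v$. An outcome containing both or neither of $i,v$ gives $B$ and $B'$ equal scores. Pairing the other outcomes shows that the weighted score of $B'$ minus that of $B$ is

$$\sum_{S\subseteq U-i,\ |S|<k}\big(w(S+v)-w(S+i)\big)\big(J(S+v,B')-J(S+v,B)\big).$$

Both factors in every term are nonnegative, so $B$ scores at most $c$. Set $w(\varnothing)=c$. This gives the empty report score $c$ and changes no other score. Normalize $w$. □

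## 5 A Common Label

For nonempty $B$, define

$$\chi(A,B)=|A\cap B|\,|A\setminus B|,\qquad \kappa(A,B)=\frac{\chi(A,B)}{|A\cup B|}.$$

The scaled Jaccard score is an additive term minus a penalty for splitting the outcome:

$$|B|\,J(A,B)=|A\cap B|-\kappa(A,B). \tag{9}$$

**Lemma 6 (Uncrossing).** *Let nonempty sets $B_1,\dots,B_r$ form an inclusion-minimal family with empty intersection. There are nonempty sets $C_2,\dots,C_r$ such that $\sum_{j\ge2}\mathbf 1_{C_j}=\sum_{j\ge1}\mathbf 1_{B_j}$ and, for every $A$,*

$$\sum_{j=2}^r\kappa(A,C_j)\le\Big(1-\frac1s\Big)\sum_{j=1}^r\kappa(A,B_j). \tag{10}$$

*Proof.* Order the sets so that $b_j=|B_j|$ is nondecreasing. Put $I_j=B_1\cap\dots\cap B_j$ and $C_j=I_{j-1}\cup B_j$. The identities $\mathbf 1_{C_j}+\mathbf 1_{I_j}=\mathbf 1_{I_{j-1}}+\mathbf 1_{B_j}$ telescope, and $I_r=\varnothing$. This proves the first claim.

Fix $A$. For $b>0$, let $\kappa_b(C)=\chi(A,C)/(b+|A\setminus C|)$, which is nonincreasing in $b$. With $a=|A\cap C|$,

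$$\kappa_b(C)=a+b-\frac{b(b+|A|)}{b+|A|-a}.$$

This is concave in $a\in[0,|A|]$, so $\kappa_b$ is submodular. Consequently,

$$\kappa_{b_j}(C_j)+\kappa_{b_j}(I_j)\le\kappa_{b_j}(I_{j-1})+\kappa_{b_j}(B_j)\le\kappa_{b_{j-1}}(I_{j-1})+\kappa(A,B_j).$$

Summing gives $\sum_{j\ge2}\kappa_{b_j}(C_j)\le\sum_{j\ge1}\kappa(A,B_j)$.

Minimality implies $I_{j-1}\not\subseteq B_j$, so $|C_j|\ge b_j+1$. Since $|C_j|+|A\setminus C_j|\le s$,

$$\kappa(A,C_j)=\frac{b_j+|A\setminus C_j|}{|C_j|+|A\setminus C_j|}\,\kappa_{b_j}(C_j)\le\Big(1-\frac1s\Big)\kappa_{b_j}(C_j).$$

This proves (10). □

Suppose that every proper nonempty set splits the outcome with positive probability. Then all nonempty Bayes reports share a label. Otherwise, apply Lemma 6 to a minimal family of them with empty intersection. By (9), the size-weighted average score of the $C_j$ would exceed the Bayes score.

The slack $1/s$ in (10) lets this argument tolerate a relative error in $\kappa$. We can therefore locate a common label using matrices of polynomial rank.

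**Lemma 7 (Low-rank sandwich).** *There are matrices $J^-$ and $J^+$, indexed by outcomes and nonempty reports, with the following properties.*

1. *Their columns lie in one space $W\subseteq\mathbb R^{\mathcal F}$ of dimension at most $s+s\binom s2(m+1)$, where $m=98s^2(2s+1)$.*
2. *Entrywise, $J^-\le J$ and $J^+\ge J+\chi/(7s^3)$.*
3. *For a law $p$, put $\lambda=\max_{C\ne\varnothing}J^-(p,C)$ and $\lambda_v=\max_{\varnothing\ne B\not\ni v}J^+(p,B)$. Then $\min_v\lambda_v\le\lambda$.*

*Proof.* Let $\eta=1/(7s)$. We use signed min-wise hashing (Broder, 1997; Zhang, 2026b). Draw a uniform ordering of the labels and independent uniform signs for the labels. For nonempty $A$, let $\sigma(A)$ be the sign of its first label, and set $\sigma(\varnothing)=0$. Two nonempty sets have the same first label with probability $J(A,B)$, so $\mathbb E\,\sigma(A)\sigma(B)=J(A,B)$.

Let $\tilde J$ be the average of $m$ independent copies of this rank-one matrix. By Hoeffding's inequality, the probability that some pair of nonempty sets has error above $\eta$ is at most $4^s\cdot2e^{-2s-1}<1$. Fix a realization with no such pair, and define

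$$\tilde\kappa(A,B)=\chi(A,B)\,\frac{1+\tilde J(A,B)}{|A|+|B|}.$$

Since $1/|A\cup B|=(1+J(A,B))/(|A|+|B|)$, we have $(1-\eta)\kappa\le\tilde\kappa\le(1+\eta)\kappa$. Put

$$\kappa^\pm=(1\mp2\eta)\tilde\kappa,\qquad J^\pm(A,B)=\frac{|A\cap B|-\kappa^\pm(A,B)}{|B|}.$$

The entry $\chi(A,B)$ counts the pairs in $A$ that $B$ separates, so $\chi$ has rank at most $\binom s2$. The matrices $1/(|A|+|B|)$ and $|A\cap B|$ have rank at most $s$. Rank is submultiplicative under entrywise products, which gives the first property.

The second property follows from (9), from $|B|\,|A\cup B|\le s^2$, and from

$$(1-3\eta)\kappa\le\kappa^+\le(1-\eta)\kappa,\qquad \kappa\le\kappa^-\le(1+4\eta)\kappa. \tag{11}$$

Suppose the third property fails. Then the reports with $J^+(p,B)>\lambda$ have empty intersection. Apply Lemma 6 to a minimal subfamily with empty intersection. Because $(1+4\eta)(1-7\eta)\le1-3\eta$, inequalities (10) and (11) give $\sum_j\kappa^-(A,C_j)\le\sum_j\kappa^+(A,B_j)$ for every $A$. Hence

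$$\lambda\sum_j|B_j|<\sum_j|B_j|J^+(p,B_j)\le\sum_j|C_j|J^-(p,C_j)\le\lambda\sum_j|C_j|.$$

The two ends are equal, a contradiction. □

## 6 An Adaptive Upper Surrogate

Throughout this section $\mathcal F$ is arbitrary. Put

$$\rho=\max_v\dim V_v,\qquad D=\rho+2+\binom s2 .$$

We will select labels by a linear objective built from $J^\pm$, and estimate the mean of a $D$-dimensional feature that depends on the selection. This dependence perturbs the selection in turn. Lemma 7 tolerates a perturbation proportional to the smallest value of $\chi(p,B)$ over proper nonempty $B$, and that value can be zero. We therefore let the surrogate track a minimum cut, and we hold the features of unsplit outcomes constant.

For $\varnothing\ne B\ne[s]$, let $z^B\in\{0,1\}^{\binom s2}$ indicate the pairs separated by $B$. Let $Z$ be the convex hull of these vectors, and set

$$\chi(A,z)=\sum_{\{i,j\}\subseteq A,\ i<j}z_{ij},\qquad \delta=2^{-s}/3 .$$

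Then $\chi(A,z^B)=\chi(A,B)$, and $\chi(A,\cdot)\ge0$ on $Z$.

**Lemma 8 (Moving features).** *There are vectors $\xi_A\in\mathbb R^D$, linear maps $\iota_z:\mathbb R^{\mathcal F}\to\mathbb R^D$, and $C^2$ maps $\xi^v_A$ from a neighborhood of $Z$ to $\mathbb R^D$, such that*

$$\xi_A^v(z)=\xi_A\quad\text{whenever }\chi(A,z)\le\delta, \tag{12}$$

$$\langle\xi_A^v(z),\iota_zf\rangle=f(A)\quad\text{for all }z\in Z,\ f\in V_v,\ A\in\mathcal F. \tag{13}$$

*Proof.* For $z\in Z$, let $\mathcal U(z)=\{A\in\mathcal F:\chi(A,z)<3\delta\}$. In any convex representation of $z$, some $z^B$ has weight at least $2^{-s}=3\delta$. That set $B$ splits no member of $\mathcal U(z)$. By Lemma 4, every $V_v$ restricts to a subspace of codimension at most two in $\mathbb R^{\mathcal U(z)}$. In particular, $|\mathcal U(z)|\le\rho+2\le D$.

*Step 1: matching the constant features.* Choose the $\xi_A$ so that any $D$ or fewer are linearly independent. Define $\Xi:\mathbb R^D\to\mathbb R^{\mathcal F}$ by $(\Xi y)(A)=\langle\xi_A,y\rangle$. For $\mathcal P\subseteq\mathcal F$ with $|\mathcal P|\le D$, choose a linear map $\Gamma_{\mathcal P}:\mathbb R^{\mathcal F}\to\mathbb R^D$ such that $\Gamma_{\mathcal P}f$ depends only on $f|_{\mathcal P}$ and $\Xi\Gamma_{\mathcal P}f=f$ on $\mathcal P$. For larger $\mathcal P$, set $\Gamma_{\mathcal P}=0$.

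Fix a piecewise polynomial $C^2$ function $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. With $\beta_A=\beta(\chi(A,z)-2\delta)$, define

$$\Gamma_z=\sum_{\mathcal P\subseteq\mathcal F}\Big(\prod_{A\in\mathcal P}(1-\beta_A)\prod_{A\in\mathcal F\setminus\mathcal P}\beta_A\Big)\Gamma_{\mathcal P}.$$

The weights sum to one. For $z\in Z$, a positive weight requires $\{A:\chi(A,z)\le2\delta\}\subseteq\mathcal P\subseteq\mathcal U(z)$. Thus $\Gamma_zf$ depends only on $f|_{\mathcal U(z)}$, and $(\Xi\Gamma_zf)(A)=f(A)$ when $\chi(A,z)\le2\delta$.

For a linear map $G:\mathbb R^{\mathcal F}\to\mathbb R^D$, put

$$\iota_z=\Gamma_z+(I-\Gamma_z\Xi)G .$$

Every choice of $G$ satisfies

$$\langle\xi_A,\iota_zf\rangle=f(A)\qquad\text{if }z\in Z\text{ and }\chi(A,z)\le2\delta. \tag{14}$$

*Step 2: choosing $G$.* We claim that one $G$ makes $\iota_z$ injective on $V_v$ for all $z\in Z$ and all $v$. Fix $z$ and $v$. Let $E$ be the range of $I-\Gamma_z\Xi$, and let $c=D-\dim E$.

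The map $f\mapsto\Gamma_zf \bmod E$ is onto $\mathbb R^D/E$, because $\Gamma_z\Xi y\equiv y \pmod E$. It depends only on $f|_{\mathcal U(z)}$, so its restriction to $V_v$ has rank at least $c-2$. The space $V'=\{f\in V_v:\Gamma_zf\in E\}$ therefore satisfies

$$\dim V'\le\rho-c+2=\dim E-\binom s2 .$$

The kernel of $\iota_z$ on $V_v$ lies in $V'$. If $V'=0$, every $G$ works. Otherwise, $G\mapsto\iota_z|_{V'}$ is an affine surjection onto $\operatorname{Hom}(V',E)$. The noninjective maps in that space have codimension $\dim E-\dim V'+1\ge\binom s2+1$. So the maps $G$ that fail at $(z,v)$ have codimension at least $\binom s2+1$.

For fixed $v$, the failing pairs $(z,G)$ form a semialgebraic set. The dimension of such a set is at most the dimension of the base plus the largest fiber dimension, and projection does not increase dimension (Bochnak et al., 1998, Sections 2.8 and 9.3). Since $\dim Z\le\binom s2$, the maps $G$ that fail for some $z$ and $v$ have positive codimension. Choose $G$ outside this set.

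*Step 3: defining the features.* The restriction $\iota=\iota_z|_{V_v}$ is now injective for $z$ in a neighborhood of $Z$. Its left inverse $\Lambda_{v,z}=(\iota^*\iota)^{-1}\iota^*$ is $C^2$ in $z$ there. Define $\zeta_A^v(z)$ by $\langle\zeta_A^v(z),y\rangle=(\Lambda_{v,z}y)(A)$, and set

$$\xi_A^v(z)=\xi_A+\beta(\chi(A,z)-\delta)\,\big(\zeta_A^v(z)-\xi_A\big).$$

This satisfies (12). For $f\in V_v$, we have $\langle\zeta_A^v(z),\iota_zf\rangle=f(A)$. That proves (13) when $\chi(A,z)\ge2\delta$. Combined with (14), it also proves (13) in the remaining case. □

**Theorem 9 (One star suffices).** *For every outcome family $\mathcal F$,*

$$\mathrm{CCdim}(L_{\mathcal F})\le\max_v\dim V_v+100s^6 .$$

*Proof.* *Step 1: the domain.* Let $\Pi^-$ be the convex hull of all columns of $J^-$. Let $\Pi_v^+$ be the convex hull of the columns of $J^+$ whose reports omit $v$. Put

$$X_v=\operatorname{conv}\big((\{1\}\times\Pi^-)\cup(\{0\}\times\Pi_v^+)\big),$$

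$$X=\Big\{\Big(z,\,t,\,\sum_vf_v\Big):\ z\in Z,\ (t_v,f_v)\in X_v\text{ for all }v,\ \sum_vt_v\ge1\Big\}.$$

This is a polytope in $\mathbb R^{\binom s2}\times\mathbb R^s\times W$. Write its points as $x=(z,t,f)$. Call $v$ *selected* if $t_v>1/(2s)$. Every point of $X$ selects at least one label. Hence

$$\Phi_A(x)=\frac{\sum_v\big(t_v-\frac1{2s}\big)_+^3\,\xi_A^v(z)}{\sum_v\big(t_v-\frac1{2s}\big)_+^3}$$

is $C^2$ near $X$. It equals $\xi_A$ when $\chi(A,z)\le\delta$. By (13),

$$\langle\Phi_A(x),\iota_zJ_B\rangle=J(A,B)\qquad\text{if }B\text{ contains every selected label}. \tag{15}$$

Let $Y\subset\mathbb R^D$ be a closed ball containing $\Phi_A(x)$ for all $A\in\mathcal F$ and $x\in X$. Let $e(A)$ list the $1+s+\binom s2$ indicators of $A=\varnothing$, of $i\in A$, and of $\{i,j\}\subseteq A$. The surrogate domain is

$$\mathcal C=X\times Y\times[0,1]^{1+s+\binom s2}.$$

By Lemma 7, its ambient dimension is at most

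$$\rho+3\binom s2+3s+3+s\binom s2\big(98s^2(2s+1)+1\big)\le\rho+100s^6 .$$

*Step 2: a convex loss.* Choose $\gamma>0$ with $\gamma\|x\|^2\le\delta/4$ on $X$. Define

$$\Omega_A(x)=\big(\chi(A,z)-\delta/2+\gamma\|x\|^2\big)_+^3,\qquad g_A(x,y)=\|y-\Phi_A(x)\|^2+K\,\Omega_A(x).$$

The function $\Omega_A$ is convex and $C^2$. We show that $g_A$ is convex on $X\times Y$ for large $K$.

Where $\chi(A,z)<\delta$, the feature $\Phi_A$ is locally constant, so the Hessian of $g_A$ is positive semidefinite. Elsewhere, consider a direction $(a,b)$ in the variables $(x,y)$. By compactness, there is a constant $K_1$ such that the second derivative of the squared norm is at least

$$2\|b\|^2-2K_1\|a\|\|b\|-K_1\|a\|^2\ge-(K_1+K_1^2/2)\|a\|^2 .$$

At those points, the second derivative of $\Omega_A$ is at least $6\gamma(\delta/2)^2\|a\|^2$. Fix $K$ large enough that the Hessian of every $g_A$ is positive semidefinite throughout $X\times Y$.

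The gradient $\nabla_xg_A$ is bounded on $X\times Y$ and vanishes when $\chi(A,z)\le\delta/4$. So there is a constant $K_2>0$ such that

$$|\langle\nabla_xg_A(x,y),x'-x\rangle|\le K_2\,\chi(A,z)\qquad(x,x'\in X,\ y\in Y,\ A\in\mathcal F). \tag{16}$$

Set $\epsilon=1/(56s^4K_2)$ and

$$\psi_A(x,y,e)=\chi(A,z)-f(A)+\epsilon\,g_A(x,y)+\|e-e(A)\|^2+K_3 ,$$

where the constant $K_3$ makes all losses nonnegative. These losses are convex and continuous on $\mathcal C$.

*Step 3: the selected labels are correct.* Let $(x,y,e)$ minimize $p^\top\psi$. Take $\lambda$ and $\lambda_v$ from Lemma 7, and let

$$\chi_*=\min_{\varnothing\ne B\ne[s]}\chi(p,B)=\min_{z'\in Z}\chi(p,z').$$

Build a comparison point $x'=(z',t',\sum_vf'_v)$ as follows. Choose $z'$ attaining $\chi_*$. Put $t'_v=1$ if $\lambda_v\le\lambda$, and $t'_v=0$ otherwise. Choose $(t'_v,f'_v)\in X_v$ with $p^\top f'_v=\max\{\lambda,\lambda_v\}$. The third property in Lemma 7 gives $\sum_vt'_v\ge1$, so $x'\in X$.

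Any $(t_v,f_v)\in X_v$ has $p^\top f_v\le t_v\lambda+(1-t_v)\lambda_v$. It follows that $p^\top(f'_v-f_v)\ge t_v(\lambda_v-\lambda)_+$. First-order optimality in the direction $x'-x$, together with (16), now gives

$$\big(\chi(p,z)-\chi_*\big)+\sum_vt_v(\lambda_v-\lambda)_+\le\frac{\chi(p,z)}{56s^4}.$$

Every term on the left is nonnegative. The first term yields $\chi(p,z)\le2\chi_*$. For each selected label $v$, the sum then yields

$$\lambda_v\le\lambda+\frac{\chi_*}{14s^3}.$$

Let $B$ be a nonempty report that omits a selected label $v$. Then $\chi_*\le\chi(p,B)$, and the second property in Lemma 7 gives

$$J(p,B)+\frac{\chi(p,B)}{7s^3}\le\lambda_v\le\max_CJ(p,C)+\frac{\chi(p,B)}{14s^3}.$$

Such a report can be Bayes optimal only if $\chi(p,B)=0$.

*Step 4: a minimizer determines the Bayes set.* Minimization in $y$ and $e$ forces

$$y=\sum_Ap_A\Phi_A(x),\qquad e=\sum_Ap_Ae(A).$$

In particular, $e$ determines $\chi(p,B)$ for every nonempty $B$. By Step 3, each Bayes report belongs to one of three classes.

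- The empty report. Its score is a coordinate of $e$.
- Nonempty reports with $\chi(p,B)=0$. By (9), their score is $|B|^{-1}\sum_{i\in B}\Pr_p(i\in A)$, which $e$ determines.
- Reports containing all selected labels. By (15), their score is $\langle y,\iota_zJ_B\rangle$.

The point $(x,y,e)$ determines these classes and the exact score of every member. It therefore determines $\mathrm{opt}(p)$. Lemma 1 supplies a calibrated link. □

## 7 Binomial Calibration Dimension

**Theorem 10 (Jaccard at every sparsity level).** *For $s\ge2$ and $1\le k\le s$,*

$$d_{s,k}\le\mathrm{CCdim}(L_k)\le\min\{d_{s,k}+100s^6,\ N_{s,k}-1\}.$$

*Consequently, with an implied constant independent of $k$,*

$$\mathrm{CCdim}(L_k)=\big(1+O(1/s)\big)\sum_{j=0}^k\binom{s-1}{j}.$$

*Proof.* The upper bounds follow from Theorem 9, Proposition 3 and (3).

For the lower bound, take $p\in Q_\varnothing$ from Lemma 5. A two-sided feasible direction at $p$ is orthogonal to $\mathbf 1$ and to every $J_B-J_\varnothing$ with $v\in B$. These differences agree with $J_B$ on nonempty outcomes, and $J_B$ vanishes on the empty outcome. By Proposition 3, they span at least $d_{s,k}$ dimensions. They are all orthogonal to $p$, so their span excludes $\mathbf 1$. Thus $\mu_{Q_\varnothing}(p)\le N_{s,k}-d_{s,k}-1$. Since $\|p\|_0=N_{s,k}$, inequality (3) gives the lower bound.

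If $k\ge7$, then $d_{s,k}\ge\binom{s-1}7$, so $100s^6/d_{s,k}=O(1/s)$. If $k\le6$, Pascal's identity gives $N_{s,k}=d_{s,k}+d_{s,k-1}=(1+O(1/s))\,d_{s,k}$. □

**Corollary 11 (Fixed sparsity).** *For fixed $k$, $\mathrm{CCdim}(L_k)=s^k/k!+O(s^{k-1})$.*

On $\mathcal F_k$, all expected Dice scores are linear in the $sk+1$ probabilities $\Pr(A=\varnothing)$ and $\Pr(i\in A,\ |A|=j)$. Estimating them gives a calibrated surrogate (Waegeman et al., 2014; Zhang et al., 2020). The Dice–Jaccard separation therefore appears already with two labels per outcome, where Dice needs at most $2s+1$ coordinates and Jaccard needs at least $\binom s2+1$.

**Corollary 12 (Proportional sparsity).** *Fix $0<\alpha\le1$ and let $k=\lfloor\alpha s\rfloor$. Then*

$$\lim_{s\to\infty}\frac{\mathrm{CCdim}(L_k)}{N_{s,k}}=\max\{1-\alpha,\ 1/2\}.$$

*Proof.* For $A$ uniform on $\mathcal F_k$, we have $d_{s,k}/N_{s,k}=\Pr(1\notin A)=1-\mathbb E|A|/s$. The entropy estimate for binomial coefficients shows that $|A|/s$ concentrates at $\min\{\alpha,1/2\}$. Apply Theorem 10. □

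## 8 An Explicit Surrogate for Unrestricted Outcomes

When $k\ge s-1$, identity (9) gives a direct construction with no additive term. Use one coordinate $u_0$, and one coordinate $u_B$ for each proper subset $B$ of $[s]$ containing label $1$. There are $2^{s-1}$ coordinates in all. Define

$$\nu_u(\varnothing)=u_0,\qquad \nu_u(B)=|B|\,(u_B)_+,\qquad \nu_u(B^c)=|B^c|\,(-u_B)_+,$$

and choose $\nu_u([s])$ to make the total mass one. The domain $\{u:u_0\ge0,\ \nu_u([s])\ge0\}$ is convex. On it, put

$$\psi_A(u)=\sum_{C\in\mathcal Y}\nu_u(C)\big(1-J(A,C)\big),\qquad \mathrm{pred}(u)\in\arg\max_C\nu_u(C).$$

**Proposition 13 (Exact endpoint).** *This surrogate is convex and calibrated, and its Jaccard regret is at most $2^s$ times its surrogate regret. Hence $\mathrm{CCdim}(L_k)\le2^{s-1}$ for all $k$, with equality for $k\ge s-1$.*

*Proof.* Fix $A$ and put $a_C=|C|\,(J(A,[s])-J(A,C))$. Up to an affine function of $u_0$, the loss is a sum of terms $a_B(u_B)_++a_{B^c}(-u_B)_+$. Such a term is convex when $a_B+a_{B^c}\ge0$. By (9), that sum equals $\kappa(A,B)+\kappa(A,B^c)\ge0$.

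Every point mass on $\mathcal Y$ occurs as some $\nu_u$. The surrogate regret is therefore the $\nu_u$-average of the Jaccard regrets. The linked report has mass at least $2^{-s}$, which proves the regret bound. Calibration follows because $\mathcal Y$ is finite. For $k\ge s-1$ we have $d_{s,k}=2^{s-1}$, so Theorem 10 gives equality. □

## 9 Related Work and Scope

**Jaccard calibration.** The closest results are the bounds (1) of Dewasurendra (2026) and Zhang (2026b). Both papers tie a star with factorial weights, add an empty-outcome atom, and apply the feasible-subspace bound of Ramaswamy and Agarwal (2016). Our lower bound follows that plan. It adds the truncation to small outcomes and the exact star rank. Zhang (2026b) uses signed min-wise hashing to obtain approximate consistency. Here the same sketch serves only to select labels, and the resulting surrogate is exactly calibrated.

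**Dice and sparse outcomes.** With unrestricted outcomes, Dice has calibration dimension $\Theta(s^2)$ (Zhang et al., 2020; Zhang, 2026a). Sparse label vectors are a familiar assumption in multi-label generalization theory (Chzhen et al., 2017; Reeve and Kabán, 2020). We know of no earlier analysis of Jaccard calibration dimension under this assumption.

**Surrogate constructions.** Lemma 1 adapts the criterion of Khurana et al. (2025). Uncrossing is a standard technique for submodular functions (Schrijver, 2003), and Step 2 of Lemma 8 is a general-position argument of the kind used in embedding theorems. Section 8 places reports at points of a polytope, in the spirit of the embedding framework of Finocchiaro et al. (2019).

**Scope.** The bounds in (2) coincide for $k\in\{1,s-1,s\}$. For other $k$, we do not know whether the additive term can be removed. The surrogate of Theorem 9 is an existence result on a compact convex domain. We claim neither an efficient link nor a quantitative regret transfer for it.
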